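# Stable Principal Components and the Number of Factors in Approximate Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a principal component of a large panel stable if its singular value stays above the bulk of the spectrum whichever small fraction of the series and periods is deleted. This paper proves that weakly dependent errors have no stable component, and that the stable components of the data count the pervasive factors that principal components above the bulk recover. The errors need bounded moments of some order above two. They may be heteroskedastic, nonstationary and dependent in both dimensions, and $N/T$ is unrestricted. Two forms of dependence are covered, and both conditions are sharp. Under near-epoch dependence on a $d$-dimensional lattice, the decay exponent must exceed $d/2$. On networks of bounded degree, the result holds for all errors of finite range if and only if the networks are hyperfinite.

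These results yield a polynomial-time shrinkage estimator of the number of factors. With suitable tuning and nondegenerate errors, it asymptotically never overestimates. It is consistent for pervasive factors that exceed the bulk by a fixed margin, even if the errors have larger eigenvalues than the factors. Both properties hold simultaneously over all ways of adding, dropping or rewriting a prescribed vanishing fraction of series and periods. No estimator based on eigenvalues alone is consistent over the same class.

Key words: common factors, hyperfinite networks, selection consistency, stability, weak factors

## 1 Introduction

Approximate factor models describe a large panel by a few common components and allow the remaining errors to be weakly correlated (Chamberlain and Rothschild, 1983). Almost every application starts by choosing the number of factors, $r$. The standard estimators read it off the sample eigenvalues (Bai and Ng, 2002; Onatski, 2010; Ahn and Horenstein, 2013), and they often disagree. For one US macroeconomic panel, Caner and Han (2014) report estimates ranging from one to nine.

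Caner and Han motivate their group bridge estimator by a concern that goes beyond consistency. Following Breiman (1996), they want an estimate that does not swing when data are added. Their theorems concern consistency with strong factors and do not address this property. They also leave weak factors open. And they observe that the principal components beyond the $r$th are poorly understood and can load on a few correlated series. These issues are connected. A handful of correlated series, a few volatile periods or a heavy tail can produce an eigenvalue larger than that of a weak factor. Adding such data can then change the answer of an eigenvalue rule.

This paper uses stability to identify the factors. We replace each singular value by the smallest value it takes when a small fraction of the series and periods is deleted. There are three contributions.

First, under the moment and dependence conditions of Section 2.1, deleting a vanishing fraction of the panel removes every outlying singular value of the errors (Theorem 1). No separability, limiting spectral distribution or regularity of the spectral edge is assumed. In contrast, a pervasive factor that principal components recover above the bulk survives every such deletion (Theorem 2).

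Second, we give a computable estimator that is stable in a worst-case sense (Theorem 3 and Corollary 1). If the factors are pervasive and clear the bulk by a fixed margin, it returns $r$ on all small revisions of the panel at once. This includes revisions chosen by someone who has seen the data.

Third, we determine when the principle is valid. For finite-range dependence on bounded-degree networks, it is valid exactly when the networks can be cut into bounded pieces by removing a small fraction of vertices (Theorem 4). On a lattice, at the critical decay exponent, no estimator of any kind is consistent over our class (Theorem 5).

Several of the ideas have precedents. Hallin and Liška (2007) and Lee and Chen (2024) use agreement across subsamples to choose the number of factors. Barigozzi and Cho (2020) and Freyaldenhoven (2022) exploit the concentration of eigenvectors on few series. The closest work on spurious eigenvalues is by Hu *et al.* (2025) and Bao *et al.* (2025). The former treat eigenvalues created by single extreme observations in elliptical models. The latter treat spiked noise but need two independent samples with the same signal. Cen, Yan and Cho (2026) count strong factors under heavy tails and anomalies. Onatski (2010) allows weak factors and separable two-way dependence, under spectral conditions that make the largest error eigenvalues cluster. Theorem 1 derives such clustering, after deletion, from weak dependence alone.

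In random matrix theory, Rebrova and Vershynin (2018) show that zeroing a small submatrix of an i.i.d. matrix with mean zero and finite variance brings its norm to the right order. Theorem 1 reaches the edge of the bulk itself, for dependent and heterogeneous entries. Its proof uses the norm inequalities of Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024). Our algorithm adapts the filtering method of robust statistics (Feng, Xu and Yan, 2012; Diakonikolas *et al.*, 2019). Ding *et al.* (2023) attain a sharp detection threshold under adversarial nodes in block models with independent edges.

Section 2 presents the model, the main results and the algorithm. Section 3 shows that the conditions are sharp, and Section 4 concludes. Proofs are in the appendix.

## 2 The Model

The $T\times N$ data matrix is

$$X=F\Lambda'+e, \tag{2.1}$$

where $F\Lambda'$ has fixed rank $r\ge0$ and singular value decomposition $U\Sigma V'$. We treat $F$ and $\Lambda$ as nonrandom. If they are random and independent of $e$, one conditions on them. Everything may depend on $(N,T)$.

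Let $n=N+T$ and $n_0=\min(N,T)$. Limits are taken as $n_0\to\infty$, and "w.p.a.1" means with probability approaching one. The spectral, Frobenius and $L_q$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$. The $k$th largest singular value of $A$ is $s_k(A)$.

The group bridge criterion of Caner and Han separates across columns of the loading matrix, because the estimated factors are orthogonal. The norm of the $j$th estimated column, divided by $\sqrt N$, minimizes

$$\big(x-s_j(X)/\sqrt{NT}\big)^2+\gamma n_0^{-1}x^{2\alpha}$$

over $x\ge0$, where $\gamma$ and $\alpha$ are their tuning constants. So their estimate of $r$, like the standard ones, is a function of the singular values.

We use a different statistic. A *deletion of size* $\epsilon$ is a set $D$ of at most $\epsilon T$ periods and at most $\epsilon N$ series. Let $A^D$ be $A$ with the rows and columns in $D$ set to zero. For $U$ and $V$, only the rows are set to zero. The *stable singular values* are

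$$s_k(A;\epsilon)=\min\{s_k(A^D):\ D\text{ of size }\epsilon\}. \tag{2.2}$$

They are nonincreasing in $k$ and in $\epsilon$. Section 2.3 constructs a computable substitute $\hat s_k(A;\epsilon)$. Given tuning parameters $\delta$ and $\epsilon$, let $p=\lceil\delta n_0\rceil$ and define

$$\hat r(X)=\min\{k\ge0:\ \hat s_{k+1}(X;\epsilon)\le(1+\epsilon)\,\hat s_{2p}(X;\delta)\}. \tag{2.3}$$

A matrix $\tilde X$ is a *$\rho$-revision* of $X$ if the two share a subpanel that contains a fraction at least $1-\rho$ of the series and of the periods of each. The other entries of $\tilde X$ are arbitrary, and its dimensions may differ from those of $X$. We compute $\hat r(\tilde X)$ with the same $p$, $\delta$ and $\epsilon$.

### 2.1 Assumptions

The constants $q>2$, $M\ge1$, $d\ge1$ and $\kappa$ do not depend on $N$ or $T$.

1. *$Ee_{it}=0$ and $\|e_{it}\|_q\le M$.*

2. *Each series occupies its own site in a set of sites with a distance. There are independent random elements $\xi_{js}$, indexed by sites $j$ and integers $s$. Let $\mathcal F_{it}(m)$ be generated by the $\xi_{js}$ with $j$ within distance $m$ of series $i$ and $|s-t|\le m$. For all $m\ge1$,*
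$$\|e_{it}-E[e_{it}\mid\mathcal F_{it}(m)]\|_q\le Mm^{-\kappa},\qquad \kappa>d/2 .$$
*One of the following also holds.*

   (a) *Lattice. The sites are the points of $\mathbb Z^d$, with the maximum norm.*

   (b) *Network. Here $d=1$. The sites are the vertices of a graph on the $N$ series, with path distance and degrees at most $M$. Each $e_{it}$ is a function of the $\xi_{js}$ with $j$ within distance $M$ of $i$. The graphs are hyperfinite: for each $\eta>0$ there is $K_0(\eta)$, not depending on $N$, such that removing at most $\eta N$ suitable vertices leaves components of at most $K_0(\eta)$ vertices.*

3. *$(NT)^{-1}\sum_{i,t}e_{it}^2\ge1/M$ w.p.a.1.*

4. *For every sequence $\eta\to0$, $\|U-U^D\|+\|V-V^D\|\to0$ uniformly over deletions $D$ of size $\eta$.*

5. *$\delta\to0$, $\log\delta/\log n_0\to0$, $\epsilon\to0$ and $\omega(3\sqrt\delta)/\epsilon^2\to0$, where $\omega$ is the function in Theorem 1.*

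Assumption 2 is near-epoch dependence in the sense of Jenish and Prucha (2012). The estimator does not use the locations or the graph. Bounded clusters, lattices, and bounded-degree trees and planar graphs are hyperfinite, with $K_0$ polynomial in $1/\eta$ (Lipton and Tarjan, 1980; the term is from Elek, 2008). Caner and Han's main simulation design satisfies both (a) and (b). Their formal assumptions and ours are not nested.

Assumption 4 says that the factors are *pervasive*: no factor is concentrated on a vanishing fraction of the series or periods. It holds if the loadings are bounded, $T^{-1}\sum_t\|F_t\|^4$ is bounded, and $\Lambda'\Lambda/N$ and $F'F/T$ have positive definite limits. It depends only on column spaces, so it still holds if the columns of $\Lambda$ are then scaled down at arbitrary rates.

Assumption 5 asks that $\epsilon$ vanish slowly relative to $\delta$. In case (a), and in case (b) with polynomial $K_0$, one choice works for all values of the constants: $\delta=\exp(-\sqrt{\log n_0})$ and $\epsilon=1/\log(1/\delta)$.

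### 2.2 Theoretical Results

The first result concerns the errors alone.

**Theorem 1:** *Under Assumptions 1–2, there is a function $\omega$ with $\delta\le\omega(\delta)\to0$ as $\delta\to0$, depending only on $q,M,d,\kappa$ and $K_0$, with the following property. If $\delta\to0$ and $\delta n_0\to\infty$, then w.p.a.1*

$$s_1\big(e;\omega(\delta)\big)\le s_{\lceil\delta n_0\rceil}(e;\delta)+\omega(\delta)\sqrt n. \tag{2.4}$$

*In case (a), and in case (b) with polynomial $K_0$, one can take $\omega(\delta)=\delta^{c}$ for some $c>0$.*

The largest singular value of $e$ may be of much larger order than $\sqrt n$, and the number of outliers may diverge. By (2.4), all of them depend on a vanishing fraction of the panel. The relevant noise level is therefore the observable quantity

$$b=s_p(X).$$

Under Assumptions 1–3 and 5, $b$ is of exact order $\sqrt n$; see (B.2).

Next we identify what survives deletion. Let $P_z$ project on the left singular vectors of $X$ whose singular values exceed $z$. Let $\mathcal C_k(z)$ be the $k$th largest eigenvalue of $U'P_zU$, with $\mathcal C_k(z)=0$ for $k>r$. This is the $k$th squared canonical correlation between the true factors and the principal components above $z$.

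**Theorem 2:** *Under Assumptions 1–5, fix $c\in(0,1/2]$. Then w.p.a.1, for every $k\ge1$:*

(i) *if $\mathcal C_k((1+2c)b)\ge c$, then $s_k(X;\epsilon)\ge(1+c)b$;*

(ii) *if $s_k(X;\epsilon)\ge(1+2c)b$, then $\mathcal C_k((1+c)b)\ge c$.*

Up to an arbitrarily small margin, the number of stable singular values above the bulk thus equals the number of factor directions that principal components recover there. The estimator inherits this property as follows.

**Theorem 3:** *Let Assumptions 1–3 and 5 hold, and let $\rho=o(\delta)$.*

(i) *W.p.a.1, $\hat r(\tilde X)\le r$ for every $\rho$-revision $\tilde X$ of $X$.*

(ii) *If Assumption 4 also holds and $c>0$ is fixed, then w.p.a.1 every $\rho$-revision satisfies*
$$\hat r(\tilde X)\ge\#\{k:\ \mathcal C_k((1+c)b)\ge c\}.$$

**Corollary 1:** *Let Assumptions 1–5 hold and $\rho=o(\delta)$. Suppose that $r=0$, or that for some fixed $c>0$ one of the following holds w.p.a.1:*

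$$\text{(i)}\ \ s_r(F\Lambda')\ge(1+c)\,b,\qquad\qquad\text{(ii)}\ \ s_r(X)\ge(1+c)\,\|e\|.$$

*Then w.p.a.1, $\hat r(\tilde X)=r$ for every $\rho$-revision $\tilde X$ of $X$.*

Any prescribed sequence $\rho\to0$ is covered, because $\delta$ may vanish arbitrarily slowly.

Condition (i) compares the factors with the bulk and ignores the largest error eigenvalues. If $F'F/T$ has a positive definite limit, it holds whenever $\lambda_{\min}(\Lambda'\Lambda)/(1+N/T)\to\infty$, however slowly.

Condition (ii) says that $\hat r$ succeeds whenever the infeasible threshold $\|e\|$ succeeds with a margin. For example, let the errors be i.i.d. $N(0,\sigma^2)$ and let $N/T$ have a positive finite limit. Then (ii) holds if each $s_k(F\Lambda')/(NT)^{1/4}$, $k\le r$, has a finite limit above $\sigma$. This is the exact threshold for a factor's singular value to leave the bulk (Benaych-Georges and Nadakuditi, 2012). In this benchmark, stability does not raise the detection threshold.

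### 2.3 Computation

The minimum in (2.2) is combinatorial. The following algorithm instead shrinks each series and period in proportion to its leverage on the leading components. Its inputs are a $T\times N$ matrix $A$, an integer $k$ and a budget $\epsilon\in(0,1)$.

(1) Give every period $t$ and every series $i$ weight one.

(2) Form $A_w=\mathrm{diag}(w_t)\,A\,\mathrm{diag}(w_i)$. If the budget is spent or $s_k(A_w)=0$, stop and return $\hat s_k(A;\epsilon)=s_k(A_w)$. For $k>n_0$ this value is zero.

(3) Compute the leading $k$ left and right singular vectors $\hat U$ and $\hat V$ of $A_w$, with rows $\hat U_t$ and $\hat V_i$.

(4) Subtract $hT\|\hat U_t\|^2/k$ from each $w_t$ and $hN\|\hat V_i\|^2/k$ from each $w_i$. Here $h$ is the largest number that keeps the weights nonnegative and does not exceed the remaining budget. Deduct $h$ from the budget and return to (2).

Each pass spends the remaining budget or sets a new weight to zero. A row or column with zero weight has zero leverage. So there are at most $n+1$ passes, and $\hat r$ requires $\hat r+2$ runs. Lemma 5 compares $\hat s_k$ with (2.2) for an arbitrary matrix.

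## 3 Sharpness of the Conditions

Hyperfiniteness is necessary for Theorem 1.

**Theorem 4:** *Consider graphs on $N$ vertices, $N=1,2,\dots$, that have bounded degrees and are not hyperfinite. Fix $c>0$ and let $T=N$. There are Gaussian errors, independent over time, that satisfy Assumptions 1 and 3 and all of 2(b) except hyperfiniteness, with the following property. Along a subsequence, for every $\epsilon\to0$ and every $\delta$ that tends to zero slowly enough, w.p.a.1*

$$s_1(e;\epsilon)\ge(1-c)\sqrt N,\qquad s_{\lceil\delta N\rceil}(e)\le c\sqrt N.$$

Hence, on given networks of bounded degree, the conclusion of Theorem 1 holds for all errors of finite range satisfying Assumption 1 if and only if the networks are hyperfinite. The errors in Theorem 4 have a bounded number of nonzero covariances per series. The usual summability conditions on covariances therefore do not suffice.

For the last result, call a sequence of models *regular* if it satisfies Assumptions 1, 2(a), 3 and 4, and either $r=0$ or condition (i) of Corollary 1 holds. With the tuning given in Section 2.1, $\hat r$ is consistent in every regular sequence.

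**Theorem 5:**

(i) *No function of $N$, $T$ and the singular values of $X$ is consistent for $r$ in every regular sequence.*

(ii) *If $\kappa=d/2$ is allowed, no estimator is consistent in every regular sequence.*

(iii) *For fixed $\rho\in(0,1)$, no estimator equals $r$ on all $\rho$-revisions w.p.a.1 in every regular sequence.*

Part (i) applies to the group bridge estimator, to the Bai–Ng criteria, and to the eigenvalue difference and ratio estimators.

## 4 Conclusions

Under local dependence, stability under deletion separates the pervasive factors above the bulk from the errors, which eigenvalue size cannot do. On bounded-degree networks, hyperfiniteness is the exact condition for this separation. The resulting estimator has a worst-case form of the stability that Caner and Han sought.

The results are asymptotic. The exponent in Theorem 1 is not optimized, and no simulations are reported. A factor confined to a vanishing fraction of the series need not be counted. For factors that do not clear the bulk, Theorem 3 gives only upper and lower bounds on $\hat r$. Our detection threshold is that of unweighted principal components, and we do not claim that it is optimal under heteroskedasticity.

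## Appendix

Section A proves five lemmas, and Section B proves the theorems. The letter $C$ denotes constants that do not depend on $N$ or $T$. We write

$$\mathcal H(A)=\begin{pmatrix}0&A\\A'&0\end{pmatrix}.$$

This matrix is indexed by periods and series together, and its nonzero eigenvalues are the numbers $\pm s_j(A)\ne0$. For a vector $x$, let $x_D$ keep the coordinates in $D$ and set the others to zero, and let $x^D=x-x_D$. We apply the same notation to the rows of a matrix of singular vectors.

### A Proofs of Lemmas

Lemma 1 records a known norm bound, and Lemma 2 truncates the errors. Lemma 3 is the main step of Theorem 1, and Lemma 4 that of Theorem 2. Lemma 5 analyzes the algorithm.

**Lemma 1:** Let $Y=\sum_jY_j$ have at most $n$ rows and columns in total. Suppose the $Y_j$ are independent, centered, supported on disjoint nonrandom sets of entries, and satisfy $\|Y_j\|_F\le R$. Let $H=\mathcal H(Y)$ and $\sigma\ge\max(R,\|EH^2\|^{1/2})$. For any nonrandom positive definite $Q$ and any $t\ge\log n\ge1$, with probability at least $1-2ne^{-t}$,

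$$\|Y\|\le\|Q^{-1}+E[HQH]\|+CR^{1/3}\sigma^{2/3}t.$$

For $Q=I/\sigma$, the first term is at most $2\sigma$.

**Proof:** Let $v^2$ be the norm of the covariance matrix of the entries of $H$. Brailovskaya and van Handel (2024, Section 2.3) prove that, with the stated probability,

$$\|H\|\le\|H_{\rm free}\|+C\{(v\sigma)^{1/2}(\log n)^{3/4}+vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\}.$$

Lehner's (1999) formula gives $\|H_{\rm free}\|=\inf_{Q\succ0}\|Q^{-1}+E[HQH]\|$. Both facts are stated in Bandeira *et al.* (2023, Theorem 1.4 and Lemma 2.4). Here the covariance matrix is block diagonal, and each block has trace at most $2R^2$. So $v\le\sqrt2R$, and every error term is at most $CR^{1/3}\sigma^{2/3}t$. ■

Assumptions 1–2 remain true if $q$ is lowered. Since $\kappa>d/2$, we can choose $q>2$ and $0<\beta<\min(1,\kappa-d/2)$ so that

$$d+(d+1)(q/2-1)-(\kappa-\beta)q\le-\beta. \tag{A.1}$$

Put $a=(q-2)/(2q+2)$. Then $q(1/2-a)=1+a$ and $a<\min(1/2,1-2/q)$.

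**Lemma 2:** Under Assumptions 1–2, $e=\sum_{l\ge0}Z_l+S+\mu$, where:

(i) Each entry of $Z_l$ is centered and depends only on innovations within distance $2^{l+1}$ in space and time. Its $L_q$ norm is at most $C2^{-\beta l}$, and its absolute value is at most $C2^{-\beta l}n^{1/2-a}$.

(ii) With probability at least $1-C/n$, $\|Z_l\|\le C(l+1)2^{-\beta l}\sqrt n$ for all $l$.

(iii) $\mu$ is nonrandom and $\|\mu\|\le Cn^{1/2-2a}$.

(iv) There is a random deletion $B$, of size $n^{-a/2}$ w.p.a.1, such that an entry of $S$ is zero unless both its period and its series belong to $B$. In particular, $\mathrm{rank}(S)\le n^{-a/2}n_0$ w.p.a.1.

**Proof:** Let $e^{(m)}_{it}=E[e_{it}\mid\mathcal F_{it}(m)]$, $\Delta_0=e^{(1)}$ and $\Delta_l=e^{(2^l)}-e^{(2^{l-1})}$. Then $e=\sum_l\Delta_l$ almost surely. Fix $l$ and write $m=2^l$. The entries of $\Delta_l$ are centered and have $L_q$ norm at most $Cm^{-\kappa}$.

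Partition the panel into patches. A patch is an interval of $m$ periods crossed with the series in one lattice cube of side $m$ in case (a), or with a single series in case (b). A patch has at most $m^{d+1}$ cells. The patches meeting any one series or period cover at most $m^dn$ cells.

The patches can be colored with $C$ colors so that patches of equal color use disjoint innovations. To do so, color intervals and cubes by their grid coordinates modulo 3. In case (b), give different colors to series within distance $2M$.

Let $\Delta_P$ be the restriction of $\Delta_l$ to patch $P$. Let $L=m^{-\beta}n^{1/2-a}$ and $\pi_P=E\|\Delta_P\|_F^q/L^q$. Minkowski's inequality gives

$$\pi_P\le C|P|^{q/2}m^{-\kappa q}L^{-q}\le C|P|\,m^{(d+1)(q/2-1)-\kappa q}L^{-q}.$$

By (A.1), the sum over the patches meeting any one series or period satisfies

$$\textstyle\sum_P\pi_P\le Cm^{-\beta}n^{-a}. \tag{A.2}$$

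Call $P$ large if $\|\Delta_P\|_F>L$. Let $S$ be the sum of the large $\Delta_P$ over all levels, and let $B$ consist of the series and periods that they meet. By (A.2), each series or period lies in $B$ with probability at most $Cn^{-a}$. Markov's inequality gives (iv).

On $P$, let $Z_l$ equal $\Delta_P1\{\|\Delta_P\|_F\le L\}$ minus its mean. This gives (i). Let $\mu$ collect the means. Because $E\Delta_P=0$, the mean on $P$ has norm at most $L\pi_P$. The norm of a block matrix is at most the largest row or column sum of its block norms. So (A.2) gives (iii).

Let $Y$ be the part of $Z_l$ of one color. Then $E\mathcal H(Y)^2$ is block diagonal, with norm at most $Cm^{d-2\kappa}n\le Cm^{-2\beta}n$. Apply Lemma 1 with $R=2L$, $\sigma=Cm^{-\beta}\sqrt n$ and $t=(l+2)\log n$. A union bound over colors and levels gives (ii). ■

**Lemma 3:** Let $Y$ have at most $n$ rows and columns in total. Partition its rows, and its columns, into groups of at most $K$. Suppose the resulting blocks are independent, and the entries are centered, have variance at most $C/n$, and are bounded by $Cn^{-a}$. Let $0\le z\le C$ be nonrandom, with

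$$E\,\#\{j:s_j(Y)>z\}\le k\le K^{-36}n.$$

If $K$ is large enough and $K\le n^{a/100}$, there is a nonrandom set $D$ of at most $K^{19}k$ rows and columns such that $\|Y^D\|\le z+C/K$ with probability at least $1-2/n$.

**Proof:** We build the matrix $Q$ of Lemma 1 from the expected resolvent. Let $H=\mathcal H(Y)$, with blocks $H_{gh}$ indexed by groups. Put

$$x=z+1/K,\qquad\gamma=K^{-9},\qquad\zeta=x+\mathrm i\gamma,\qquad G=(\zeta-H)^{-1},\qquad\bar G=EG.$$

On nonrandom matrices $A$ define the linear map $\Phi_g(A)=\sum_hE[H_{gh}A_{hh}H_{hg}]$. It satisfies

$$\|\Phi_g(A)\|\le\frac{CK}{n}\sum_h|h|\,\|A_{hh}\|. \tag{A.3}$$

*Step 1: an approximate equation for $\bar G$.* Let $G^{(g)}$ be the resolvent after the rows and columns in $g$ are set to zero. It is independent of the blocks $H_{gh}$. Since $H_{gg}=0$, the Schur complement formula gives

$$G_{gg}=(\zeta-\Psi_g)^{-1},\qquad\Psi_g=\sum_{h,h'}H_{gh}G^{(g)}_{hh'}H_{h'g}.$$

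Given $G^{(g)}$, the mean of $\Psi_g$ is $\Phi_g(G^{(g)})$. Consider one entry of $\Psi_g$.

- The terms with $h\ne h'$ are centered, and uncorrelated unless their unordered pairs coincide. Their sum has variance at most $C(K/n)^2\|G^{(g)}\|_F^2\le CK^2/(n\gamma^2)$.
- The terms with $h=h'$ are independent. Their sum has variance at most $CKn^{-2a}/\gamma^2$.

Each entry of $\Phi_g(A)$ equals $\mathrm{tr}(\Gamma A)$ for a nonrandom block diagonal $\Gamma$ with $\|\Gamma\|\le CK/n$. Changing the rows and columns of one group changes $G$ by a matrix of rank at most $2K$ and norm at most $2/\gamma$. It therefore changes $\mathrm{tr}(\Gamma G)$ by at most $CK^2/(n\gamma)$. This bounds the effect of replacing $G^{(g)}$ by $G$. By the Efron–Stein inequality over the column groups of $Y$, it also gives $\mathrm{Var}\,\mathrm{tr}(\Gamma G)\le CK^4/(n\gamma^2)$.

Thus every entry of $\Psi_g-\Phi_g(\bar G)$ has $L_2$ norm at most $CK^2n^{-a}/\gamma$. Take expectations in $I=G_{gg}(\zeta-\Psi_g)$ and use $\|G_{gg}\|\le1/\gamma$ to obtain

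$$\|I-\bar G_{gg}(\zeta-\Phi_g(\bar G))\|\le CK^3\gamma^{-2}n^{-a}\le CK^{-79}. \tag{A.4}$$

*Step 2: the deleted groups.* Let $\nu_g(\cdot)$ be the $(g,g)$ block of $E\,1\{H\in\cdot\}$. It is a positive semidefinite matrix measure of total mass $I$, and $\bar G_{gg}=\int(\zeta-y)^{-1}\nu_g(dy)$. By assumption, $\sum_g\mathrm{tr}\,\nu_g((z,\infty))\le k$.

Call $g$ bad if $\mathrm{tr}\,\nu_g((z,\infty))>\gamma^2$, and good otherwise. Let $D$ be the union of the bad groups. Then $|D|\le Kk/\gamma^2=K^{19}k\le K^{-17}n$.

*Step 3: the matrix $Q$.* Let $Q$ be block diagonal, with $Q_g=0$ for bad $g$ and

$$Q_g=\int_{y\le z}\frac{\nu_g(dy)}{x-y}$$

for good $g$. For good $g$ we have $0\preceq Q_g\preceq KI$ and $\|\bar G_{gg}-Q_g\|\le\gamma K^2+\gamma\le2K^{-7}$. For bad $g$ we have $\|\bar G_{gg}\|\le K^9$. Hence (A.3) gives $\|\Phi_g(\bar G-Q)\|\le CK^{-6}$.

Put $A_g=xI-\Phi_g(Q)$. By (A.3), $\|A_g\|\le CK^2$. Substituting these bounds in (A.4) gives, for good $g$,

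$$\|I-Q_gA_g\|\le CK^{-79}+CK^{-7}K^2+CK\cdot K^{-6}\le CK^{-5}.$$

For large $K$, $Q_g$ is therefore invertible, and so positive definite. From $Q_g^{-1}=A_g(Q_gA_g)^{-1}$ we get

$$\|Q_g^{-1}+\Phi_g(Q)-xI\|\le CK^{-3}.$$

Now restrict $H$ and $Q$ to the good groups. Then $E[HQH]$ is block diagonal with blocks $\Phi_g(Q)$. Apply Lemma 1 with $R=CKn^{-a}$, $\sigma^2=CK$ and $t=2\log n$. Its error term is $CK^{2/3}n^{-a/3}\log n\le C/K$. ■

**Lemma 4:** Let Assumptions 1, 2 and 4 hold, with $r\ge1$, and let $W=\mathrm{diag}(U,V)$. For every sequence $\eta\to0$ and every continuous $f$ vanishing at infinity,

$$\max_{D\text{ of size }\eta}\big\|W^{D\prime}f\big(\mathcal H(X^D)/\sqrt n\big)W^D-W'f\big(\mathcal H(X)/\sqrt n\big)W\big\|\to_p0.$$

The convergence is uniform over sets of such $f$ that are compact in the supremum norm.

**Proof:** Call a sequence of random vectors $x$ *diffuse* if $\max_D\|x_D\|\to_p0$ for every vanishing deletion size. Each column $w$ of $W$ is diffuse by Assumption 4. Let $\bar H=\mathcal H(\sum_lZ_l)/\sqrt n$. The norm bounds below hold on the event in Lemma 2(ii).

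*Step 1: $\bar H^jw$ is diffuse for each fixed $j$.* By Lemma 2(ii), it suffices to prove this for $H_0=\mathcal H(\sum_{l\le l_0}Z_l)/\sqrt n$ with $l_0$ fixed.

For a series or period $i$, let $\mathcal N(i)$ be the indices of the same kind within distance $2^{l_0+2}$. These sets have bounded cardinality. The $i$th row $h_i'$ of $H_0$ is independent of $y_i=(H_0^{\mathcal N(i)})^jw$. For any set $\mathcal N$ and vector $y$,

$$\|(H_0-H_0^{\mathcal N})y\|\le\|(H_0y)_{\mathcal N}\|+\|H_0\|\,\|y_{\mathcal N}\|.$$

Telescoping $H_0^j-(H_0^{\mathcal N(i)})^j$ therefore gives

$$|(H_0^{j+1}w)_i|\le C_j|u_i|+C_j\sum_{l\le j}\|(H_0^lw)_{\mathcal N(i)}\|, \tag{A.5}$$

where $u_i=h_i'y_i/\|y_i\|$, with $0/0=0$.

The entries of $h_i$ split into a bounded number of classes of independent variables. Conditionally on $y_i$, the Marcinkiewicz–Zygmund inequality then gives $\|u_i\|_q\le Cn^{-1/2}$. By Hölder's inequality, uniformly over $D$ of size $\eta$,

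$$\sum_{i\in D}u_i^2\le(\eta n)^{1-2/q}\Big(\sum_i|u_i|^q\Big)^{2/q}=O_p(\eta^{1-2/q}).$$

The set $\bigcup_{i\in D}\mathcal N(i)$ has size $C\eta$, and each index lies in boundedly many $\mathcal N(i)$. Squaring (A.5) and summing over $D$ proves the claim by induction on $j$.

*Step 2: the resolvent of the errors.* Fix a nonreal $\zeta$. By Step 1 and polynomial approximation on $[-C,C]$, the vector $x=(\zeta-\bar H)^{-1}w$ is diffuse. Let $H=\mathcal H(e)/\sqrt n$ and $x^\circ=x^{D\cup B}$. Lemma 2(iv) gives $\mathcal H(S)x^\circ=0$. Hence, uniformly in $D$,

$$(\zeta-H^D)x^\circ=\big((\zeta-\bar H)x^\circ\big)^D+o_p(1)=w^D+o_p(1).$$

It follows that $(\zeta-H^D)^{-1}w^D=x+o_p(1)$, and so

$$J_D:=W^{D\prime}(\zeta-H^D)^{-1}W^D=W'(\zeta-\bar H)^{-1}W+o_p(1).$$

The matrix $W'(\zeta-\bar H)^{-1}W$ has a definite imaginary part, with eigenvalues at least $|\mathrm{Im}\,\zeta|/(|\zeta|+C)^2$ in absolute value. Its inverse is therefore bounded, and $J_D^{-1}-J_\emptyset^{-1}=o_p(1)$.

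*Step 3: adding the factors.* We have $\mathcal H(X^D)/\sqrt n=H^D+W^D\Theta W^{D\prime}$, where the symmetric matrix $\Theta$ does not depend on $D$. Let

$$L_D=W^{D\prime}\big(\zeta-\mathcal H(X^D)/\sqrt n\big)^{-1}W^D.$$

The resolvent identity gives $(J_D^{-1}-\Theta)L_D=I$. Since $\|L_D\|\le1/|\mathrm{Im}\,\zeta|$,

$$L_D-L_\emptyset=L_D(J_\emptyset^{-1}-J_D^{-1})L_\emptyset=o_p(1),$$

whatever the size of $\Theta$. This proves the lemma for $f(y)=1/(\zeta-y)$. Linear combinations of these functions are dense among continuous functions vanishing at infinity. Uniformity over a compact set follows from a finite covering. ■

**Lemma 5:** For any matrix $A$, any $1\le j\le k\le n_0$, $\epsilon\in(0,1)$ and $\eta>0$,

$$\hat s_k(A;\epsilon)\ge(1-2\sqrt\epsilon)\,s_k(A;\sqrt\epsilon),\qquad\Big(1-\frac{6\eta k}{\epsilon(k-j+1)}\Big)\hat s_k(A;\epsilon)\le s_j(A;\eta).$$

**Proof:** A pass lowers the average weight of the periods, and that of the series, by $h$. So the indices with final weight below $1-\sqrt\epsilon$ form a deletion of size $\sqrt\epsilon$. This proves the first inequality.

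For the second, put $\theta=2\eta k/[\epsilon(k-j+1)]$. We may assume that $\theta<1/3$ and that the budget is spent. Let $D$ attain $s_j(A;\eta)$. The periods in $D$ can lose total weight at most $\eta T$, and its series at most $\eta N$. Therefore

$$\sum_{\text{passes}}h\,\big(\|\hat U_D\|_F^2+\|\hat V_D\|_F^2\big)\le2\eta k.$$

The values of $h$ sum to $\epsilon$. So at some pass, $\|\hat U_D\|_F^2+\|\hat V_D\|_F^2\le\theta(k-j+1)$. At that pass, $\hat U_D'\hat U_D$ and $\hat V_D'\hat V_D$ together have at most $k-j$ eigenvalues above $\theta$. Collect their other eigenvectors in $O_1$ and $O_2$, with diagonal eigenvalue matrices $\Theta_1$ and $\Theta_2$. Set

$$\tilde U=\hat U^DO_1(I-\Theta_1)^{-1},\qquad\tilde V=\hat V^DO_2(I-\Theta_2)^{-1}.$$

Then $\hat U'\tilde U=O_1$ and $\hat V'\tilde V=O_2$. Both $\|\tilde U\|^2$ and $\|\tilde V\|^2$ are at most $1/(1-\theta)$.

Write $A_w=\hat U\hat\Sigma\hat V'+A_\perp$ and $s=s_k(A_w)$. Since $\hat U'A_\perp=0$ and $A_\perp\hat V=0$, we have $\hat U^{D\prime}A_\perp\hat V^D=\hat U_D'A_\perp\hat V_D$. Using $\|A_\perp\|\le s$,

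$$\|\tilde U'A_w^D\tilde V-O_1'\hat\Sigma O_2\|\le\theta s/(1-\theta)^2.$$

The matrix $O_1'\hat\Sigma O_2$ is a rotation of $\hat\Sigma$ with at most $k-j$ rows and columns removed in total. So its $j$th singular value is at least $s$. Hence

$$s_j(A^D)\ge s_j(A_w^D)\ge(1-\theta)\Big(1-\frac{\theta}{(1-\theta)^2}\Big)s\ge(1-3\theta)s.$$

Finally, $s\ge\hat s_k(A;\epsilon)$ because the weights only decrease. ■

### B Proofs of Theorems

By Hölder's inequality and Assumption 1, for any sequence $\eta$,

$$\max_{D\text{ of size }\eta}\|e-e^D\|_F^2=O_p(\eta^{1-2/q}NT). \tag{B.1}$$

**Proof of Theorem 1:**

Let $K_m=m^{2d}$ in case (a) and $K_m=\max\{m^2,K_0(1/m)\}$ in case (b). Let $m=2^{l_0}$ be the largest power of two with $K_m^{100}\le\delta^{-a}$. Then $m\to\infty$ as $\delta\to0$. Write $K=K_m$ and $k=K^{-36}n_0$. Since $\delta n_0\to\infty$, eventually $K^{100}\le n_0^{a}$. By Lemma 2, the matrix $Z=\sum_{l\le l_0}Z_l$ satisfies $\|e-S-Z\|\le Cm^{-\beta/2}\sqrt n$ w.p.a.1.

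*Step 1: independent blocks.* Tile the time axis by intervals of length $m^2$ and delete the first $4m$ periods of each. Averaging over shifts shows that some tiling deletes a fraction at most $4/m$.

In case (a), do the same in each coordinate of $\mathbb Z^d$. In case (b), delete the vertices given by hyperfiniteness with $\eta=1/m$, and all series within distance $M$ of them.

In both cases the deletion has size $C/m$. The remaining periods and series fall into groups of at most $K$. Let $Y$ be the remaining submatrix of $Z/\sqrt n$. Distinct blocks of $Y$ use disjoint innovations, so they are independent. By Lemma 2(i), the entries satisfy the conditions of Lemma 3.

*Step 2: the level $z$.* Let $\mathcal K(y)=\#\{j:s_j(Y)>y\}$ and $z=\inf\{y\ge0:E\mathcal K(y)\le k\}$. Right continuity gives $E\mathcal K(z)\le k$. Lemma 2(ii) gives $E\mathcal K(C)\le Cn_0/n\le k$ for a large $C$, so $z\le C$.

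Now also delete $B$ and the at most $K^{-17}n_0$ indices given by Lemma 3. The total deletion has size $C/m$, and w.p.a.1

$$s_1(e;C/m)\le(z+Cm^{-\beta/2})\sqrt n.$$

*Step 3: comparing $z$ with the sample.* The shorter side of $Y$ has at most $n_0$ independent groups. Changing one of them changes $\mathcal K(y)$ by at most $K$. So $\mathrm{Var}\,\mathcal K(y)\le n_0K^2$ by the Efron–Stein inequality.

If $z>1/K$, then $E\mathcal K(z-1/K)>k$, and Chebyshev's inequality gives

$$P\big(\mathcal K(z-1/K)\le k/2\big)\le4K^{74}/n_0\to0.$$

Whether or not $z>1/K$, it follows that w.p.a.1

$$z\sqrt n\le s_{\lceil k/2\rceil}(Z)+\sqrt n/K\le s_{\lceil k/2\rceil}(e-S)+Cm^{-\beta/2}\sqrt n.$$

Let $D$ attain $s_p(e;\delta)$, where $p=\lceil\delta n_0\rceil$. Both $p$ and $\mathrm{rank}(S)$ are $o(k)$ w.p.a.1. Weyl's inequality and (B.1) give

$$s_{\lceil k/2\rceil}(e-S)\le s_p(e^D)+\frac{\|e-e^D\|_F}{\sqrt{k/6}}=s_p(e;\delta)+O_p(K^{-32}\sqrt n),$$

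where we used $\delta^{1-2/q}\le\delta^a\le K^{-100}$.

Combining Steps 2 and 3 proves (2.4) with $\omega(\delta)=m^{-\beta/3}\ge\delta$. If $K_m$ is bounded by a power of $m$, then $m$ is at least a power of $1/\delta$ for small $\delta$, and $\omega$ can be enlarged to $\delta^c$. ■

The next three proofs use the following consequence, valid under Assumptions 1–3 and 5. Put $\delta_1=3\sqrt\delta$, $\omega_1=\omega(\delta_1)$ and $b_1=s_{\lceil\delta_1n_0\rceil}(e;\delta_1)$. Then w.p.a.1

$$\sqrt n/C\le b_1\le b\le C\sqrt n,\qquad s_1(e;\omega_1)\le(1+C\omega_1)b_1. \tag{B.2}$$

To see this, note that $b_1\le s_{p+r}(e)\le b\le s_{p-r}(e)$. The last term is at most $C\sqrt n$ by Lemma 2, since $p-r>n^{-a/2}n_0$ eventually. Assumption 3 and (B.1) give

$$s_1(e;\omega_1)^2\ge\min_{D\text{ of size }\omega_1}\|e^D\|_F^2/n_0\ge n/(3M).$$

Theorem 1, applied with $\delta_1$, now gives the two remaining bounds.

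We also need a deterministic inequality. Suppose $s_k(X^D)>0$. Let $u$ be a unit vector in the leading $k$-dimensional left singular space of $X^D$, and let $y$ be its projection on the orthogonal complement of the columns of $U^D$. Then $X^{D\prime}y=e^{D\prime}y$, while $\|X^{D\prime}y\|\ge s_k(X^D)\,u'y=s_k(X^D)\|y\|^2$. Hence

$$\|y\|\le\|e^D\|/s_k(X^D). \tag{B.3}$$

**Proof of Theorem 2:**

Since $\omega_1\le\epsilon$ eventually, (B.2) gives $s_{r+1}(X;\epsilon)\le(1+o(1))b$. So neither hypothesis can hold for $k>r$, and we may take $k\le r$.

Let $f$ be even, equal to zero for $|y|\le(1+c)b/\sqrt n$, equal to one for $|y|\ge(1+2c)b/\sqrt n$, and linear in between. Define

$$\Omega_D=U^{D\prime}f\big((X^DX^{D\prime}/n)^{1/2}\big)U^D.$$

By (B.2), $1-f$ lies w.p.a.1 in a fixed compact set of functions vanishing at infinity. The upper left block in Lemma 4, together with $U^{D\prime}U^D\to I$, gives $\Omega_D-\Omega_\emptyset=o_p(1)$ uniformly over $D$ of size $\epsilon$. Also,

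$$U'P_{(1+2c)b}U\preceq\Omega_\emptyset\preceq U'P_{(1+c)b}U.$$

Part (i): By hypothesis, the $k$th eigenvalue of $\Omega_\emptyset$ is at least $c$. So every $\Omega_D$ has rank at least $k$. Every $X^D$ therefore has $k$ singular values above $(1+c)b$.

Part (ii): Let $D$ attain $s_1(e;\omega_1)$. Then $\|e^D\|\le(1+o(1))b$ and, by hypothesis, $s_k(X^D)\ge(1+2c)b$. By (B.3), the $k$th eigenvalue of $\Omega_D$ is at least

$$1-(1+2c)^{-2}-o(1)\ge3c/2-o(1).$$

So the $k$th eigenvalue of $\Omega_\emptyset$ is at least $c$ w.p.a.1. ■

**Proof of Theorem 3:**

We may enlarge $\rho$ so that it is positive. Let $\tilde X$ be any $\rho$-revision, with $\rho\le1/2$. Deleting the part that is not shared shows that, for all $k$ and $x\ge0$,

$$s_k(\tilde X;\rho+2x)\le s_k(X;x),\qquad s_k(X;\rho+2x)\le s_k(\tilde X;x). \tag{B.4}$$

All events used below depend on $X$ only, so the conclusions hold for all revisions at once.

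Part (i): By Lemma 5 and (B.4),

$$\hat s_{2p}(\tilde X;\delta)\ge(1-2\sqrt\delta)\,s_{2p}(X;\delta_1)\ge(1-2\sqrt\delta)\,s_{2p+r}(e;\delta_1)\ge(1-2\sqrt\delta)\,b_1.$$

Now apply Lemma 5 with $j=k=r+1$ and $\eta=\rho+2\omega_1$. Since $s_{r+1}(X;\omega_1)\le s_1(e;\omega_1)$, (B.2) and (B.4) give

$$\hat s_{r+1}(\tilde X;\epsilon)\le(1+C\omega_1/\epsilon)\,b_1.$$

By Assumption 5, both $\omega_1/\epsilon$ and $\sqrt\delta$ are $o(\epsilon)$. So the inequality in (2.3) holds at $k=r$.

Part (ii): Lemma 5 with $k=2p$, $j=p$ and $\eta=\rho$, followed by (B.4), gives

$$(1+\epsilon)\hat s_{2p}(\tilde X;\delta)\le\frac{1+\epsilon}{1-12\rho/\delta}\,b=(1+o(1))b. \tag{B.5}$$

For $j\le k$, the same two results give

$$\hat s_j(\tilde X;\epsilon)\ge(1-2\sqrt\epsilon)\,s_k(X;3\sqrt\epsilon). \tag{B.6}$$

We may assume $c\le1$. Assumption 5 also holds with $3\sqrt\epsilon$ in place of $\epsilon$. So if $\mathcal C_k((1+c)b)\ge c$, Theorem 2(i) gives $s_k(X;3\sqrt\epsilon)\ge(1+c/2)b$. Then (B.5) and (B.6) imply $\hat r(\tilde X)\ge k$. ■

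**Proof of Corollary 1:**

Theorem 3(i) gives the upper bound, which settles the case $r=0$.

Under (ii), note that $b\le\|e\|$. Inequality (B.3) with $D=\emptyset$ gives $\mathcal C_r((1+c/2)b)\ge1-(1+c)^{-2}$. Theorem 3(ii) then applies.

Under (i), take any deletion of size $3\sqrt\epsilon$ and add $B$ to it, calling the result $D$. Then

$$U^{D\prime}X^DV^D=(U^{D\prime}U^D)\Sigma(V^{D\prime}V^D)+U^{D\prime}eV^D.$$

By Lemma 2 and Assumption 4, the last term is $\sum_lU'Z_lV+o_p(\sqrt n)$, uniformly in $D$. For fixed $l$, $U'Z_lV=O_p(1)$, because each entry of $Z_l$ is correlated with boundedly many others. Lemma 2(ii) controls the tail of the sum, so the whole term is $o_p(\sqrt n)$.

Hence $s_r(X;3\sqrt\epsilon)\ge(1+c/2)b$ w.p.a.1. Now apply (B.5) and (B.6). ■

**Proof of Theorem 4:**

Let $\Delta\ge1$ bound the degrees. There are $\eta\in(0,1)$, a subsequence, and $K_N\to\infty$ such that no removal of at most $2\eta N$ vertices leaves components of at most $K_N$ vertices.

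We use a standard greedy argument. If the current graph has a nonempty set $J$ of at most $K_N$ vertices with fewer than $\eta|J|$ outside neighbors, remove $J$ and those neighbors. Repeat as long as possible, and let $A$ be the remaining vertex set. The removed neighbors number at most $\eta N$. Deleting them and $A$ leaves components of at most $K_N$ vertices, so $|A|>\eta N$.

Let $L$ be the Laplacian of the graph induced on $A$. In that graph, every set $J$ of at most $K_N$ vertices has at least $\eta|J|$ boundary edges. Let $f$ be supported on at most $K_N$ vertices. Integrating over the level sets of $f^2$ gives the Cheeger inequality

$$\eta\|f\|^2\le\sum_{\text{edges }ij}|f_i^2-f_j^2|\le(2\Delta\,f'Lf)^{1/2}\|f\|.$$

Put $P=I-L/(2\Delta)$, so that $0\preceq P\preceq I$ and $P\mathbf 1=\mathbf 1$. Every principal submatrix of $P$ on at most $K_N$ vertices has norm at most $\phi=1-\eta^2/(4\Delta^2)$.

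For fixed $j$, balls of radius $j$ eventually have at most $K_N$ vertices, so $(P^j)_{ii}\le\phi^j$. Hence $P$ has at most $N\phi^{j/2}$ eigenvalues above $\phi^{1/2}$. Since $j$ is arbitrary, their number is $o(N)$.

Fix $m$ with $3\phi^{m/2}\le c$. Let $e=\xi P^m$ on the series in $A$ and $e=0$ elsewhere, where $\xi$ has i.i.d. standard normal entries. Off the subsequence, use i.i.d. standard normal errors. The dependence has range $m$. Assumption 3 holds by the law of large numbers over $t$, since $(P^{2m})_{ii}\ge4^{-m}$. W.p.a.1 we have $\|\xi\|\le3\sqrt N$. So $s_{\lceil\delta N\rceil}(e)\le c\sqrt N$ if $\delta\to0$ slowly enough.

Let $v=\mathbf 1_A/\sqrt{|A|}$. Then $ev$ is a standard normal vector in $\mathbb R^N$. Uniformly over $D$ of size $\epsilon\to0$,

$$\|e^D\|\ge\|(ev)^D\|-\|e\|\,\|v_D\|=(1-o_p(1))\sqrt N.\qquad■$$

**Proof of Theorem 5:**

Take $T=N$ and $X_{it}=3F_t/\sqrt N+\xi_{it}$, with all $F_t$ and $\xi_{it}$ independent standard normal. For almost every sequence $(F_t)$ this is a regular model with $r=1$. Indeed, $s_1(F\Lambda')/\sqrt N\to3$, while $b\le\|\xi\|=(2+o_p(1))\sqrt N$. By dominated convergence, a consistent estimator equals one w.p.a.1 under the unconditional law of $X$.

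Part (i): Rotate the cross section so that the loading vector becomes a multiple of the first coordinate vector. The singular values do not change. The rotated panel has independent normal entries, with variance 10 for the first series and variance one for the others. This is a regular model with $r=0$, a contradiction.

Part (ii): Regard $X$ itself as the error. Place the series in a lattice cube of side $\lceil N^{1/d}\rceil$, and attach $F_t$ to the period-$t$ innovation of the first series. The left side of the bound in Assumption 2 is zero for $m\ge N^{1/d}$. For smaller $m$ it is at most $C/\sqrt N\le Cm^{-d/2}$. So the same law is regular with $r=0$ and $\kappa=d/2$, a contradiction.

Part (iii): Let $\tilde X_{it}=1\{i\le\rho N\}+\xi_{it}$. This is a regular model with $r=1$. It is also a $\rho$-revision of the regular model $\xi$, which has $r=0$. The estimator would have to equal both one and zero on $\tilde X$. ■

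## References

[1] Ahn, S. C. and A. R. Horenstein (2013), "Eigenvalue Ratio Test for the Number of Factors," *Econometrica*, 81, 1203–1227.

[2] Bai, J. and S. Ng (2002), "Determining the Number of Factors in Approximate Factor Models," *Econometrica*, 70, 191–221.

[3] Bandeira, A. S., M. T. Boedihardjo and R. van Handel (2023), "Matrix Concentration Inequalities and Free Probability," *Inventiones Mathematicae*, 234, 419–487. arXiv:2108.06312.

[4] Bao, Z., K. M. Cheong, J. Lee and Y. Li (2025), "Signal Detection from Spiked Noise via Asymmetrization," arXiv:2504.19450.

[5] Barigozzi, M. and H. Cho (2020), "Consistent Estimation of High-Dimensional Factor Models When the Factor Number Is Over-Estimated," *Electronic Journal of Statistics*, 14, 2892–2921.

[6] Benaych-Georges, F. and R. R. Nadakuditi (2012), "The Singular Values and Vectors of Low Rank Perturbations of Large Rectangular Random Matrices," *Journal of Multivariate Analysis*, 111, 120–135.

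[7] Brailovskaya, T. and R. van Handel (2024), "Universality and Sharp Matrix Concentration Inequalities," *Geometric and Functional Analysis*, 34, 1734–1838. arXiv:2201.05142.

[8] Breiman, L. (1996), "Heuristics of Instability and Stabilization in Model Selection," *Annals of Statistics*, 24, 2350–2383.

[9] Caner, M. and X. Han (2014), "Selecting the Correct Number of Factors in Approximate Factor Models: The Large Panel Case with Group Bridge Estimators," *Journal of Business and Economic Statistics*, 32, 359–374. Manuscript of November 5, 2013.

[10] Cen, Z., H. Yan and H. Cho (2026), "Divide-and-Conquer Is Tail- and Anomaly-Robust: Factor Model Estimation without Moment Constraints," arXiv:2611.10358.

[11] Chamberlain, G. and M. Rothschild (1983), "Arbitrage, Factor Structure, and Mean-Variance Analysis on Large Asset Markets," *Econometrica*, 51, 1281–1304.

[12] Diakonikolas, I., G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart (2019), "Robust Estimators in High Dimensions without the Computational Intractability," *SIAM Journal on Computing*, 48, 742–864.

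[13] Ding, J., T. d'Orsi, Y. Hua and D. Steurer (2023), "Reaching Kesten–Stigum Threshold in the Stochastic Block Model under Node Corruptions," *Conference on Learning Theory*.

[14] Elek, G. (2008), "$L^2$-Spectral Invariants and Convergent Sequences of Finite Graphs," *Journal of Functional Analysis*, 254, 2667–2689.

[15] Feng, J., H. Xu and S. Yan (2012), "Robust PCA in High-Dimension: A Deterministic Approach," *International Conference on Machine Learning*.

[16] Freyaldenhoven, S. (2022), "Factor Models with Local Factors: Determining the Number of Relevant Factors," *Journal of Econometrics*, 229, 80–102.

[17] Hallin, M. and R. Liška (2007), "Determining the Number of Factors in the General Dynamic Factor Model," *Journal of the American Statistical Association*, 102, 603–617.

[18] Hu, J., J. Xie, Y. Zhang and W. Zhou (2025), "The Spurious Factor Dilemma: Robust Inference in Heavy-Tailed Elliptical Factor Models," arXiv:2506.05116.

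[19] Jenish, N. and I. R. Prucha (2012), "On Spatial Processes and Asymptotic Inference under Near-Epoch Dependence," *Journal of Econometrics*, 170, 178–190.

[20] Lee, S. M. and Y. Chen (2024), "Determining Number of Factors under Stability Considerations," arXiv:2409.07617.

[21] Lehner, F. (1999), "Computing Norms of Free Operators with Matrix Coefficients," *American Journal of Mathematics*, 121, 453–486.

[22] Lipton, R. J. and R. E. Tarjan (1980), "Applications of a Planar Separator Theorem," *SIAM Journal on Computing*, 9, 615–627.

[23] Onatski, A. (2010), "Determining the Number of Factors from Empirical Distribution of Eigenvalues," *Review of Economics and Statistics*, 92, 1004–1016.

[24] Rebrova, E. and R. Vershynin (2018), "Norms of Random Matrices: Local and Global Problems," *Advances in Mathematics*, 324, 40–83.
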